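\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Limits of quantitative Hautus criteria for backward-structured stochastic linear systems: exponential loss and uncomputability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The deterministic Hautus test also measures the distance to uncontrollability. We ask how far the recent Hautus criteria for discrete-time backward-structured stochastic systems with invertible drift matrix can be improved in the same direction. A \emph{margin} is a lower bound on the spectral-norm distance to the loss of exact null controllability, or of $L^2$-stabilizability, that does not change when the system is replaced by decoupled copies of itself. The Hautus criteria have this invariance. We construct single-input systems of bounded norm and arbitrarily large dimension $n$ for which both distances exceed an absolute constant, while for two copies they are at most $2^{-cn}$. Every margin therefore loses an exponential factor, and for controllability this order of loss is sharp. We then use $\mathrm{MIP}^*=\mathrm{RE}$ to prove that the largest margin is uncomputable. No algorithm approximates it within a constant factor, or within any computable factor $n^{o(1)}$. For deterministic systems, the largest controllability margin is given by Eising's singular value formula.

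\medskip
\noindent{\bf Key words.}
Backward-structured stochastic system, Hautus criterion, distance to uncontrollability, stabilizability radius, uncomputability.

\section{Introduction}

Let $\{w_k\}_{k\ge0}$ be independent real random variables with mean zero and variance one. We study the backward-structured system
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+Bu_k+Cz_k+w_kz_k,\qquad k\ge0,
\end{equation}
where $A,C\in\R^{n\times n}$, $B\in\R^{n\times m}$, and the controls $(u,z)$ are predictable and square-integrable. Throughout, a \emph{system} is a triple $\Sigma=(A,B,C)$ with $A$ invertible. It is exactly null controllable if each initial state can be steered to zero almost surely in finitely many steps. It is $L^2$-stabilizable if each initial state admits controls with $\sum_k\mathbb E(|x_k|^2+|u_k|^2+|z_k|^2)<\infty$.

In continuous time, \citet{peng} characterized exact controllability of backward-structured systems by a rank condition. \citet{sun} obtained Hautus criteria for controllability and stabilizability, in which positive semidefinite eigenmatrices replace left eigenvectors. \citet{zuo} proved the corresponding criteria for \eqref{eq:system}, and \citet{syz} treated mean-field equations. These criteria decide whether a property holds. They do not say how large an error in the coefficients it can survive.

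For a deterministic pair $(A,B)$, the Hautus test answers this question too. \citet{eising} showed that the distance to the nearest complex uncontrollable pair, a notion due to \citet{paige}, equals
\begin{equation}\label{eq:eising}
e(A,B)=\min_{\lambda\in\mathbb C}\sigma_{\min}(A-\lambda I,\ B).
\end{equation}
This number can be computed efficiently to any accuracy \citep{gu}; see \citet[Section 8.1]{np} for a recent survey. Restricting the perturbations can change the distance considerably \citep{kk}, and computing it is NP-hard when an affine perturbation structure is part of the input \citep{zxz}. That is the closest lower bound we know of. We are not aware of one for unstructured perturbations of \eqref{eq:system}.

In this paper, we examine whether the criteria of \citet{zuo} have a quantitative form like \eqref{eq:eising}. Let $d_c(\Sigma)$ and $d_s(\Sigma)$ be the distances from $\Sigma$ to the systems that are not exactly null controllable and not $L^2$-stabilizable, respectively. Perturbations are real, unstructured, and measured in the spectral norm. Let $\Sigma^{(q)}$ consist of $q$ decoupled copies of $\Sigma$, with separate controls and the same noise. The Hautus criteria, the extreme eigenvalues of Gramians, and singular value expressions such as \eqref{eq:eising} do not distinguish a system from its copies. We call a lower bound on $d_c$ or $d_s$ with this invariance a \emph{margin}. The largest margins are
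$$
d_c^\infty(\Sigma)=\lim_{q\to\infty}d_c(\Sigma^{(q)}),\qquad d_s^\infty(\Sigma)=\lim_{q\to\infty}d_s(\Sigma^{(q)}).
$$
For deterministic pairs, the analogue of $d_c^\infty$ is exactly \eqref{eq:eising}, and the limit is reached at $q=2$ (Remark \ref{rk:det}). Our results are the following.

\begin{enumerate}[(i)]
\item There are single-input systems of bounded norm and arbitrarily large dimension $n$ with
$$
d_c(\Sigma)=d_s(\Sigma)\ge c_0,\qquad d_c(\Sigma^{(2)})=d_s(\Sigma^{(2)})\le2^{-cn},
$$
where $c_0,c>0$ are absolute constants (Theorem \ref{thm:dup}). On these robustly controllable systems, every margin and the residual of the Hautus test are exponentially small (Corollary \ref{cor:hautus}).
\item For controllability this order is sharp. If $A,B,C$ have norm at most one, then $d_c^\infty\ge\frac27(d_c/2)^n$ (Proposition \ref{prop:gram}).
\item No algorithm approximates $d_c^\infty$ or $d_s^\infty$ within a constant factor, or within any computable factor $n^{o(1)}$. This holds even for exactly null controllable single-input systems with rational coefficients, the dimension being part of the input. The number of copies needed to come within such a factor of the limit has no computable bound (Theorem \ref{thm:unc} and Corollary \ref{cor:unc}).
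\end{enumerate}

Besides the criteria of \citet{zuo}, we use property (T) of $SL_3(\mathbb Z)$ for (i), and the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of \citet{mip} for (iii). The latter is known to imply uncomputability results in operator algebras \citep{gh}. Two further steps are needed here. The optimization must be expressed through unstructured perturbations of just two square matrices. Also, a large approximation factor destroys the self-adjointness on which that theorem depends, and it has to be recovered.

Section \ref{sec:pre} defines the radii and gives a general way of building systems. Section \ref{sec:dup} proves (i) and (ii), Section \ref{sec:unc} proves (iii), and Section \ref{sec:con} concludes.

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\Sigma\|=\max\{\|A\|,\|B\|,\|C\|\}$. For a subspace $V$, $P_V$ is the orthogonal projection onto $V$ and $Q_V=I-P_V$. We call $V$ \emph{full} if $Q_V=0$, which holds as soon as $\|Q_V\|<1$. The \emph{leakage} of a matrix $T$ from $V$ to $V'$ is
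$$
\ell(T;V,V')=\|Q_{V'}TP_V\|,\qquad \ell(T;V)=\ell(T;V,V).
$$

\section{Preliminaries}\label{sec:pre}

We first recall the qualitative theory. Put $\widehat A=A^{-1}$, $\widehat B=-A^{-1}B$, $\widehat C=-A^{-1}C$, and
$$
\cL^*(H)=\widehat A^\top H\widehat A+\widehat C^\top H\widehat C.
$$
Call $(\lambda,H)$ an \emph{obstruction} if $0\ne H\ge0$, $\cL^*(H)=\lambda H$ and $\widehat B^\top H=0$.

\begin{lemma}[{\citealp[Lemma 3.12 and Theorems 3.14, 3.18, 4.6]{zuo}}]\label{lem:zuo}
A system is exactly null controllable if and only if no proper subspace contains $\im B$ and is invariant under $A$ and $C$. This holds if and only if there is no obstruction. A system is $L^2$-stabilizable if and only if there is no obstruction with $\lambda\le1$.
\end{lemma}

The subspace condition is stated there for $(\widehat A,\widehat B,\widehat C)$. The two forms agree because invariance of $V$ under either $A$ or $\widehat A$ means $AV=V$.

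\begin{definition}
The \emph{controllability radius} $d_c(\Sigma)$ is the infimum of $\|\Sigma'-\Sigma\|$ over the systems $\Sigma'$ that are not exactly null controllable. The \emph{stabilizability radius} $d_s(\Sigma)$ is the infimum over those that are not $L^2$-stabilizable.
\end{definition}

Lemma \ref{lem:zuo} gives $d_c\le d_s$. The next lemma expresses the radii through almost invariant subspaces.

\begin{lemma}\label{lem:formula}
\begin{enumerate}[(i)]
\item $d_c(\Sigma)=\min_{V\ne\R^n}\max\{\ell(A;V),\ \ell(C;V),\ \|Q_VB\|\}$.
\item Let $\|B\|\le1$ and $\sigma_{\min}(A)\ge\|C\|+3$. Then every triple $\Sigma'$ with $\|\Sigma'-\Sigma\|\le1$ is a system with $\|\widehat A'\|^2+\|\widehat C'\|^2\le1$, and all its obstructions have $\lambda\le1$. Moreover, $d_s(\Sigma)=d_c(\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). The minimum exists by compactness. If $V$ contains $\im B'$ and is invariant under $A'$ and $C'$, then each of the three terms is at most $\|\Sigma'-\Sigma\|$. Conversely, a given $V$ has these properties for
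$$
A'=A-Q_VAP_V+tI,\qquad B'=P_VB,\qquad C'=C-Q_VCP_V,
$$
and $A'$ is invertible for arbitrarily small $t$.

(ii). We have $\sigma_{\min}(A')\ge\|C'\|+1$, which gives the norm inequality. Taking norms in the eigenvalue equation gives $\lambda\le1$. The choice $V=0$ shows that $d_c(\Sigma)\le1$. So we may take $t=0$ above, and the nearest uncontrollable system is not $L^2$-stabilizable.
\end{proof}

The system of $q$ copies is $\Sigma^{(q)}=(A\otimes I_q,\,B\otimes I_q,\,C\otimes I_q)$. Obstructions pass from $\Sigma$ to $\Sigma^{(q)}$ by $H\mapsto H\otimes I_q$, and back by the partial trace over $\R^q$. This invariance of the Hautus criteria motivates the following notion.

\begin{definition}
A \emph{controllability margin} is a function $\mu$ on systems such that $0\le\mu\le d_c$ and $\mu(\Sigma^{(q)})=\mu(\Sigma)$ for all $\Sigma$ and $q$. A \emph{stabilizability margin} is defined in the same way with $d_s$.
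\end{definition}

Adjoining an unperturbed copy preserves an obstruction, so $d_c(\Sigma^{(q)})$ and $d_s(\Sigma^{(q)})$ are nonincreasing in $q$. Since $(\Sigma^{(q)})^{(q')}=\Sigma^{(qq')}$, their limits $d_c^\infty$ and $d_s^\infty$ are margins. Each dominates every other margin of its kind.

\begin{remark}\label{rk:det}
Consider real deterministic pairs, with perturbations measured by the spectral norm of the block row $(\Delta A,\Delta B)$. For every $q\ge2$, the real distance to uncontrollability of $q$ copies equals $e=e(A,B)$. It is at least $e$ because \eqref{eq:eising} is unchanged by copying. It is at most $e$ because a complex perturbation of one copy is a real perturbation of two copies with the same norm.

If $\|(A,B)\|\le1$, the real distance of one copy is $O(\sqrt e)$, uniformly in $n$. Indeed, take a unit left singular vector $\xi+\mathrm i\zeta$ attaining \eqref{eq:eising}, with its phase chosen so that $\xi\perp\zeta$ and $|\xi|\ge|\zeta|$. Let $V^\perp$ be spanned by $\xi,\zeta$ if $|\zeta|\ge\sqrt e$, and by $\xi$ otherwise. Then $\ell(A;V)$ and $\|Q_VB\|$ are $O(\sqrt e)$. Thus copying can at worst square a deterministic radius, up to a constant.
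\end{remark}

Both of our constructions are described by graphs with matrices on their edges.

\begin{definition}
A \emph{network} consists of finitely many nodes $j$, each with a space $\cH_j=\R^{n_j}$, and finitely many arrows $\alpha:j\to j'$, each with a matrix $F_\alpha:\cH_j\to\cH_{j'}$. There is an input node $\mathsf i$ with $\cH_{\mathsf i}=\R$. Each arrow is \emph{ordinary} or \emph{weak}. Ordinary arrows may be loops or parallel. No two weak arrows are parallel, no ordinary arrow leaves the tail of a weak arrow, and no ordinary arrow enters the head of a weak arrow.

An \emph{admissible family of order $q$} is a choice of subspaces $V_j\subset\cH_j\otimes\R^q$ such that $V_{\mathsf i}$ is full and some $V_j$ is not. We write $P_j=P_{V_j}$, $Q_j=Q_{V_j}$ and $\ell_\alpha=\ell(F_\alpha\otimes I_q;V_j,V_{j'})$.
\end{definition}

Fix an integer $s$ that bounds the total number of nodes and arrows and all the norms $\|F_\alpha\|$. Fix also $\eta\in(0,1]$. For each ordinary arrow $\alpha:j\to j'$, let $\cH_\alpha$ be a new copy of $\cH_j$. The \emph{system of the network} has state space $\bigoplus_j\cH_j\oplus\bigoplus_\alpha\cH_\alpha$ and the following coefficients.
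\begin{itemize}
\item $A$ is multiplication by $2s^2+2+\beta$ on the $\beta$th summand, $\beta=1,2,\dots$.
\item $B$ is the inclusion of $\cH_{\mathsf i}$.
\item $C=C_0+\eta C_1$. For each ordinary arrow, $C_0$ has the blocks $I:\cH_j\to\cH_\alpha$ and $F_\alpha:\cH_\alpha\to\cH_{j'}$. For each weak arrow, $C_1$ has the block $F_\alpha:\cH_j\to\cH_{j'}$. All other blocks vanish.
\end{itemize}
Then $\|C_1\|\le s^2$, $\|C\|\le2s^2$ and $\|\Sigma\|\le5s^2$. By Lemma \ref{lem:formula}(ii),
\begin{equation}\label{eq:equal}
d_c(\Sigma^{(q)})=d_s(\Sigma^{(q)})\qquad\text{for all }q.
\end{equation}
The constant in the next result depends neither on $q$ nor on the dimensions $n_j$.

\begin{proposition}\label{prop:net}
Let $\Sigma$ be the system of a network, and put $K=18s^6$.
\begin{enumerate}[(i)]
\item Given an admissible family of order $q$, the system $\Sigma^{(q)}$ can be made uncontrollable by a perturbation of $C\otimes I_q$ alone, of norm at most
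$$
\sum_{\alpha\ \mathrm{ordinary}}\ell_\alpha+\eta\sum_{\alpha\ \mathrm{weak}}\ell_\alpha.
$$
\item If $d_c(\Sigma^{(q)})\le\delta\le\eta$ and $K\delta<1$, there is an admissible family of order $q$ with $\ell_\alpha\le K\delta$ for ordinary arrows and $\ell_\alpha\le\delta/\eta+K\delta$ for weak arrows.
\end{enumerate}
\end{proposition}

\begin{proof}
We omit the factor $I_q$ from the notation.

(i). Put $V_\alpha=V_j$ for each ordinary $\alpha:j\to j'$, and let $V$ be the direct sum of all $V_j$ and $V_\alpha$. It is proper, $A$-invariant, and contains $\im B$. The displayed sum bounds $\|Q_VCP_V\|$, and we subtract this matrix from $C$.

(ii). Let $V$ attain the minimum in Lemma \ref{lem:formula}(i), and write $P=P_V$, $Q=Q_V$. Since $A$ is symmetric, $\|AP-PA\|=\ell(A;V)\le\delta$. The $(\beta,\beta')$ block of $AP-PA$ is $\beta-\beta'$ times that of $P$. Hence the block diagonal part of $P$ is within $s^2\delta$ of $P$, and its eigenvalues are within $s^2\delta$ of $\{0,1\}$. Rounding them gives a block diagonal orthogonal projection $P'$ with
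$$
\|P-P'\|\le\delta_1:=2s^2\delta<1.
$$
In particular $P'\ne I$. Let $V_j$ and $V_\alpha$ be the ranges of its blocks.

Both $(I-P')CP'$ and $(I-P')B$ have norm at most $\delta+4s^2\delta_1\le9s^4\delta<1$. Thus $V_{\mathsf i}$ is full. If all $V_j$ were full, the identity blocks of $C$ would force all $V_\alpha$ to be full as well. So the family is admissible. For an ordinary arrow,
$$
\ell_\alpha\le\ell(F_\alpha;V_\alpha,V_{j'})+\|F_\alpha\|\,\ell(I;V_j,V_\alpha)\le9(1+s)s^4\delta\le K\delta.
$$

Now let $\alpha:j\to j'$ be weak, and take unit vectors $\xi\in V_j$ and $\zeta\in\im Q_{j'}$. The conditions on weak arrows give $C_0\xi=0$ and $C_0^\top\zeta=0$, so $|C\xi|$ and $|C^\top\zeta|$ are at most $\eta s^2$. Also $|Q\xi|,|P\zeta|\le\delta_1$. Expanding
$$
\zeta^\top QCP\xi=(\zeta-P\zeta)^\top C(\xi-Q\xi)
$$
gives $\eta|\zeta^\top F_\alpha\xi|\le\delta+2\eta s^2\delta_1+2s^2\delta_1^2$. Divide by $\eta$ and use $\delta\le\eta$.
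\end{proof}

\section{Exponential loss under duplication}\label{sec:dup}

In this section we build a network that forces two binary choices and forbids all four combinations of them. One copy cannot meet these demands even approximately. Two copies meet them up to an exponentially small error, by using four different lines in $\R^2$.

We need a bounded number of matrices with no almost invariant subspace. Results of this kind are classical \citep{hs}. The following argument from property (T) is essentially that of \citet{lz}.

\begin{lemma}\label{lem:exp}
There is $c_1>0$ with the following property. For every prime $p$ and $r=p^2+p+1$, there are signed permutation matrices $U_1,\dots,U_7$ of order $r$ such that $\max_i\ell(U_i;V)\ge c_1$ for every subspace $V$ other than $0$ and $\R^r$.
\end{lemma}

\begin{proof}
The group $SL_3(\mathbb Z)$ is generated by six elementary matrices and has property (T) \citep{bhv}. That is, there is $\kappa_0>0$ such that, in any unitary representation, a vector moved by at most $\epsilon$ by each generator is within $\epsilon/\kappa_0$ of an invariant vector. The group acts doubly transitively on the $r$ points of the projective plane over $\mathbb F_p$. Let $U_1,\dots,U_6$ be the permutation matrices of the generators. Let $U_7$ be diagonal, with $(r+1)/2$ entries $1$ and $(r-1)/2$ entries $-1$.

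Put $P=P_V$, $Q=Q_V$, $\delta=\max_i\ell(U_i;V)$, $t=\min\{\dim V,r-\dim V\}$ and $\epsilon=\sqrt{2t}\,\delta$. Orthogonality of $U_i$ gives $|PU_iQ|=|QU_iP|\le\sqrt t\,\delta$, so $|U_iP-PU_i|\le\epsilon$. Apply property (T) to the action by conjugation. By double transitivity,
$$
P=aI+bZ+P_*,\qquad |P_*|\le\epsilon/\kappa_0,
$$
where $Z$ has zero diagonal and all other entries $1$. Since $|U_7Z-ZU_7|^2=2(r^2-1)\ge|Z|^2$, we get $|bZ|\le\epsilon+2|P_*|$. Hence $|P-aI|\le(1+3/\kappa_0)\epsilon$. On the other hand, $|P-aI|^2\ge t(r-t)/r\ge t/2$ for every scalar $a$. So we may take $c_1=(2+6/\kappa_0)^{-1}$.
\end{proof}

The next observation controls a long chain without accumulating errors along it.

\begin{lemma}\label{lem:count}
Suppose that $|Tv|\ge|v|$ on a subspace $E$ of codimension $t$, and that $\ell(T;V,V')<1$. Then $\dim V'\ge\dim V-t$.
\end{lemma}

\begin{proof}
For $0\ne v\in V\cap E$ we have $|Q_{V'}Tv|<|v|\le|Tv|$. So $P_{V'}T$ is injective on $V\cap E$.
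\end{proof}

\begin{theorem}\label{thm:dup}
There are absolute constants $c_0,K_0>0$ with the following property. For every $N\ge4$, there is a single-input system $\Sigma_N$ with integer coefficients, $\|\Sigma_N\|\le K_0$ and dimension $N\le n\le K_0N$, such that
$$
d_c(\Sigma_N)=d_s(\Sigma_N)\ge c_0,\qquad d_c(\Sigma_N^{(2)})=d_s(\Sigma_N^{(2)})\le2^{4-N}.
$$
\end{theorem}

\begin{proof}
\emph{Construction.} By Bertrand's postulate, choose a prime $p$ with $2N+2\le r=p^2+p+1=O(N)$. Let $x\in\{1,2\}$ and $a,b\in\{1,-1\}$. Besides $\mathsf i$, the network has two choice nodes $x$, four wire nodes $(x,a)$, four conflict nodes $[a,b]$, and an alarm node $\mathsf a$. Wire nodes carry $\R$, and $\cH_{\mathsf a}=\R^r$. Choice and conflict nodes carry the space of sequences $v=((v_l',v_l''))_{l=0}^N$ of pairs of reals.

All arrows are ordinary. They are listed below, with unspecified output coordinates equal to zero.
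\begin{itemize}
\item The arrow $\mathsf i\to x$ sends $t$ to the pair $(t,0)$ in position $0$.
\item The loop at $x$ puts $(v_l',2v_l'')$ in position $l+1$, for each $l<N$.
\item The arrow $x\to(x,a)$ sends $v$ to $v_N'+av_N''$.
\item The arrows $(1,a)\to[a,b]$ and $(2,b)\to[a,b]$ send $t$ to $(t,t)$ and $(t,-t)$, respectively, in position $0$.
\item The loop at $[a,b]$ puts $(2v_l',v_l'')$ in position $l+1$, for each $l<N$.
\item The arrow $[a,b]\to\mathsf a$ sends $v$ to $(v_N'',0,\dots,0)$.
\item The node $\mathsf a$ has the loops $U_1,\dots,U_7$. It also has an arrow to each choice, wire and conflict node, given by a surjective coordinate projection.
\end{itemize}
There are $12$ nodes and $41$ arrows, each of norm at most $2$. Let $\Sigma_N$ be the system of this network with $s=53$ and $\eta=1$. The bounds on its norm and dimension follow, and \eqref{eq:equal} gives the equality of the radii.

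\emph{One copy.} Put $c_0=\min\{c_1,1\}/(5K)$, with $K$ as in Proposition \ref{prop:net}. Suppose that $d_c(\Sigma_N)\le c_0$. Then there is an admissible family of order one with all $\ell_\alpha\le\min\{c_1,1\}/5$. By Lemma \ref{lem:exp}, $V_{\mathsf a}$ is zero or full. If it were full, the arrows leaving $\mathsf a$ would force every other subspace to be full. Hence $V_{\mathsf a}=0$.

Combine the arrow $\mathsf i\to x$, the loop at $x$ and the two arrows $x\to(x,a)$ into a block matrix
$$
T:\cH_{\mathsf i}\oplus\cH_x\to\cH_x\oplus\cH_{(x,1)}\oplus\cH_{(x,-1)}.
$$
We have $|T(t,v)|^2\ge t^2+|v|^2$. The leakage of $T$ between the corresponding sums of the $V_j$ is at most $4/5$. Apply Lemma \ref{lem:count} and cancel $\dim V_x$ to obtain
\begin{equation}\label{eq:or}
\dim V_{(x,1)}+\dim V_{(x,-1)}\ge1,\qquad x=1,2.
\end{equation}
Likewise, the two arrows from wires into $[a,b]$, its loop, and its arrow to $\mathsf a$ form a matrix
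$$
T:\cH_{(1,a)}\oplus\cH_{(2,b)}\oplus\cH_{[a,b]}\to\cH_{[a,b]}\oplus\cH_{\mathsf a}.
$$
It does not decrease norms on the hyperplane $v_N'=0$. Since $V_{\mathsf a}=0$, Lemma \ref{lem:count} gives
$$
\dim V_{(1,a)}+\dim V_{(2,b)}\le1\qquad\text{for all }a,b.
$$
This contradicts \eqref{eq:or}.

\emph{Two copies.} Let $J_1=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $J_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Take $V_{\mathsf i}=\R^2$, $V_{\mathsf a}=0$, $V_{(x,a)}=\ker(J_x-aI)$, and
\begin{align*}
V_x&=\bigl\{((\xi_l,\ 2^{l-N}J_x\xi_l))_{l=0}^N:\ \xi_l\in\R^2\bigr\},\\
V_{[a,b]}&=\bigl\{((2^l(\xi_l+\zeta_l),\ \xi_l-\zeta_l))_{l=0}^N:\ \xi_l\in V_{(1,a)},\ \zeta_l\in V_{(2,b)}\bigr\}.
\end{align*}
Only the arrows $\mathsf i\to x$ and $[a,b]\to\mathsf a$ have nonzero leakage. For the former it is at most $2^{-N}$. The lines $V_{(1,a)}$ and $V_{(2,b)}$ meet at the angle $\pi/4$, so $|\xi_N-\zeta_N|\le3|\xi_N+\zeta_N|$. Hence the latter have leakage at most $3\cdot2^{-N}$. Proposition \ref{prop:net}(i) gives $d_c(\Sigma_N^{(2)})\le14\cdot2^{-N}$.
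\end{proof}

It follows that $\Sigma_N$ almost fails both Hautus tests, although it is far from every system that fails either of them.

\begin{corollary}\label{cor:hautus}
\begin{enumerate}[(i)]
\item Every controllability or stabilizability margin satisfies $\mu(\Sigma_N)\le2^{4-N}$.
\item For $\Sigma_N$ there are $\lambda\in[0,1]$ and $H\ge0$ with
$$
\tr H=1,\qquad\widehat B^\top H=0,\qquad|\cL^*(H)-\lambda H|\le2^{6-N}.
$$
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from $\mu(\Sigma_N)=\mu(\Sigma_N^{(2)})$. For (ii), the proof above gives an uncontrollable system $(A\otimes I_2,B\otimes I_2,C')$ with $\|C'-C\otimes I_2\|\le2^{4-N}$. By Lemmas \ref{lem:zuo} and \ref{lem:formula}(ii), it has an obstruction $(\lambda,H')$ with $\lambda\in[0,1]$ and $\tr H'=1$. The matrices $\widehat A,\widehat C,\widehat C'$ are contractions. So replacing $\widehat C'$ by $\widehat C\otimes I_2$ in the eigenvalue equation leaves a residual of Frobenius norm at most $2^{5-N}$. Take the partial trace over $\R^2$, which increases Frobenius norms by a factor of at most $\sqrt2$.
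\end{proof}

We finish by showing that the loss cannot be worse than exponential. For deterministic systems, comparisons between Gramians and the distance to uncontrollability appear in \citet{bl} and \citet{tp}.

\begin{proposition}\label{prop:gram}
Let $\|\Sigma\|\le1$, and let $G\ge0$ be the unique solution of
$$
G=BB^\top+\tfrac14(AGA^\top+CGC^\top).
$$
Then $2(d_c(\Sigma)/2)^n\le\lambda_{\min}(G)^{1/2}\le7d_c^\infty(\Sigma)$.
\end{proposition}

\begin{proof}
The right-hand side is a contraction in $G$ with ratio at most $1/2$, and it preserves positive semidefiniteness. So $G$ exists and $\|G\|\le2$. Put $d=d_c(\Sigma)$, and let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $G^{1/2}$. Then $\sigma_1\ge\|B\|\ge d$.

For $1\le j<n$, let $V$ be spanned by the first $j$ eigenvectors. Since $G\ge\sigma_j^2P_V$, the equation gives
$$
\sigma_{j+1}=\|Q_VGQ_V\|^{1/2}\ge\max\Bigl\{\|Q_VB\|,\ \frac{\sigma_j}2\ell(A;V),\ \frac{\sigma_j}2\ell(C;V)\Bigr\}\ge\frac{\sigma_jd}2.
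$$
This proves the first inequality.

Next let $V$ attain the minimum in Lemma \ref{lem:formula}(i), and put $\gamma=\|Q_VG^{1/2}\|\ge\sigma_n$. Both $Q_VAG^{1/2}$ and $Q_VCG^{1/2}$ have norm at most $\sqrt2d+\gamma$. Hence $\gamma^2\le d^2+\frac12(\sqrt2d+\gamma)^2$. So $\gamma\le2d+\gamma/\sqrt2$, and $\sigma_n\le7d$. Finally, apply this bound to each $\Sigma^{(q)}$, whose Gramian is $G\otimes I_q$.
\end{proof}

Since $d_c$ is homogeneous, $\|\Sigma\|\le K_0$ and $d_c(\Sigma)\ge c_0$ imply $d_c^\infty(\Sigma)\ge2^{-O(n)}$. Thus, for controllability, Theorem \ref{thm:dup} is optimal up to the constant in the exponent, however many copies are taken.

\section{Uncomputability of the largest margin}\label{sec:unc}

In this section we reduce the halting problem to the approximation of $d_c^\infty$ and $d_s^\infty$. We first state the form of $\mathrm{MIP}^*=\mathrm{RE}$ that we need. We then derive from it a growth estimate for matrices that need not be self-adjoint, and encode that estimate in a network.

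For $q\times q$ matrices, put $\tau(X)=q^{-1}\tr X$ and $\|X\|_\tau=\tau(X^*X)^{1/2}$. A \emph{game} consists of an alphabet $\Lambda=\{1,\dots,g\}\times\{1,\dots,h\}$ and a set $\mathcal N\subset\Lambda^2$ of forbidden pairs. A \emph{strategy} is a family $(R_i)_{i\in\Lambda}$ of orthogonal projections on some $\mathbb C^q$, $q\ge1$, with $\sum_aR_{x,a}=I$ for each $x$.

\begin{lemma}[\citealp{mip}]\label{lem:mip}
There is an algorithm that maps each Turing machine to a game with the following properties.
\begin{enumerate}[(a)]
\item If the machine halts, some strategy has $R_iR_j=0$ for all $(i,j)\in\mathcal N$.
\item If it does not halt, every strategy has $\sum_{(i,j)\in\mathcal N}\tau(R_iR_j)\ge1/2$.
\end{enumerate}
\end{lemma}

To match their formulation, let $x$ range over the disjoint union of the two players' questions, and let $a$ range over the answers. Let $\mathcal N$ consist of the rejected answer pairs to question pairs of positive probability. In the halting case, they produce a finite-dimensional strategy of value one that is projective and consistent. Its restriction to the support of the reduced state gives (a). Otherwise the entangled value is at most $1/2$. Letting the players measure $R_i$ and $R_j^\top$ on a maximally entangled state gives (b).

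The \emph{relations} of a game are the following polynomials in noncommuting variables $t_i$:
$$
t_{x,a}t_{x,b}-\delta_{ab}t_{x,b},\qquad\sum_at_{x,a}-1,\qquad t_it_j\quad((i,j)\in\mathcal N).
$$
For matrices $X=(X_i)_{i\in\Lambda}$ and a word $\omega=i_1\cdots i_l$, put $X_\omega=X_{i_1}\cdots X_{i_l}$, with $X_\emptyset=I$. Define
$$
\Phi_X(M)=\frac1g\sum_{i\in\Lambda}X_i^*MX_i,\qquad\text{so that}\qquad\Phi_X^L(I)=g^{-L}\sum_{|\omega|=L}X_\omega^*X_\omega.
$$
A strategy has $\Phi_R(I)=I$. In case (b), by contrast, approximate solutions of the relations make $\Phi_X^L(I)$ exponentially large. The proof uses a determinant as a potential, as in operator scaling \citep{gurvits}. It is close in spirit to the unitarization theorem of \citet{vz}.

\begin{lemma}\label{lem:growth}
From positive integers $g,h,L,K_1$, one can compute $\epsilon_0>0$ with the following property. Consider a game satisfying the conclusion of Lemma \ref{lem:mip}(b), and put $\nu=|\Lambda|^2$. Let $X_i$ be square matrices of any order $q\ge1$, with $\|X_i\|\le K_1$ and $\|p(X)\|\le\epsilon_0$ for every relation $p$. Then
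$$
\|\Phi_X^L(I)\|\ge\tfrac12\exp\bigl(L/(16g\nu)\bigr).
$$
\end{lemma}

\begin{proof}
All implied constants below are computable from $g,h,L,K_1$ and do not depend on $q$. We take $\epsilon_0$ small in terms of them.

\emph{Step 1: exact idempotents.} Fix $x$ and put $Y=\sum_aaX_{x,a}$. Then $YX_{x,b}=bX_{x,b}+O(\epsilon_0)$. Uniformly for $z\in\mathbb C$ at distance at least $1/3$ from $\{1,\dots,h\}$, we have
$$
(zI-Y)\sum_b(z-b)^{-1}X_{x,b}=I+O(\epsilon_0).
$$
For these $z$, therefore, $(zI-Y)^{-1}$ exists and equals $\sum_b(z-b)^{-1}X_{x,b}+O(\epsilon_0)$. Integrating over the circles $|z-a|=1/3$ gives spectral projections with
$$
E_{x,a}=X_{x,a}+O(\epsilon_0),\qquad E_{x,a}E_{x,b}=\delta_{ab}E_{x,b},\qquad\sum_aE_{x,a}=I.
$$
Put $M_l=\Phi_E^l(I)$. By the Cauchy--Schwarz inequality, $\Phi_E(M)\ge M/h$ for $M\ge0$. Hence $M_l$ and $M_l^{-1}$ are $O(1)$ for $l\le L$.

\emph{Step 2: growth of the determinant.} Fix $l<L$ and put $\widetilde E_i=M_l^{1/2}E_iM_l^{-1/2}$. Let $P_i$ and $Z_i$ be the orthogonal projections onto the range and the kernel of $\widetilde E_i$. Put $S_x=\sum_aP_{x,a}$. For each $x$, the ranges form a direct sum decomposition of $\mathbb C^q$, so $S_x>0$ and $\tau(S_x)=1$. Moreover, $\widetilde E_{x,a}S_x=P_{x,a}$. Consequently $\sum_a\widetilde E_{x,a}^*\widetilde E_{x,a}=S_x^{-1}$. Also, the matrices
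$$
R_{x,a}=S_x^{-1/2}P_{x,a}S_x^{-1/2}=S_x^{-1/2}\widetilde E_{x,a}S_x^{1/2}
$$
are Hermitian idempotents and form a strategy.

Put $\sigma_x=\|S_x^{1/2}-I\|_\tau$. Concavity of $\log\det$ and the inequality $t-1-\log t\ge(\sqrt t-1)^2$ give
\begin{equation}\label{eq:det}
\begin{split}
\tau(\log M_{l+1})-\tau(\log M_l)&=\tau\Bigl(\log\Bigl(\frac1g\sum_xS_x^{-1}\Bigr)\Bigr)\\
&\ge\frac1g\sum_x\tau(S_x-I-\log S_x)\ge\frac1g\sum_x\sigma_x^2.
\end{split}
\end{equation}

\emph{Step 3: some $\sigma_x$ is large.} Let $(i,j)\in\mathcal N$, with $i=(x,a)$ and $j=(y,b)$. The similarity defining $R$ gives
$$
(I-P_j)S_y^{1/2}R_j=0,\qquad(I-Z_i)S_x^{1/2}(I-R_i)=0.
$$
Hence $\|(I-P_j)R_j\|_\tau\le\sigma_y$. Since $\tau(Z_i)+\tau(R_i)=1$, we also have
$$
\|R_iZ_i\|_\tau=\|(I-Z_i)(I-R_i)\|_\tau\le\sigma_x.
$$
Finally, $(I-Z_i)P_j=(I-Z_i)\widetilde E_i\widetilde E_jP_j=O(\epsilon_0)$. Insert $I=Z_iP_j+(I-Z_i)P_j+(I-P_j)$ between $R_i$ and $R_j$ to get
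$$
\tau(R_iR_j)^{1/2}=\|R_iR_j\|_\tau\le\sigma_x+\sigma_y+O(\epsilon_0).
$$
By hypothesis, the left side is at least $(2\nu)^{-1/2}$ for some forbidden pair. Therefore $\max_x\sigma_x^2\ge1/(16\nu)$.

Summing \eqref{eq:det} over $l<L$ now gives $\log\|M_L\|\ge\tau(\log M_L)\ge L/(16g\nu)$. The lemma follows because $\Phi_X^L(I)=M_L+O(\epsilon_0)$.
\end{proof}

To encode the relations, we use one coordinate for each word, together with shift maps. This is a noncommutative version of the device by which \citet{reineke} realizes projective varieties as varieties of invariant subspaces. The weak arrows measure the size of $\Phi_X^L(I)$. It is essential that the term $\delta/\eta$ in Proposition \ref{prop:net}(ii) carries no factor depending on the network.

\begin{theorem}\label{thm:unc}
Let $f$ be a computable function on the positive integers, with positive integer values and $\log f(n)=o(\log n)$. There is an algorithm that maps each Turing machine to a rational $\theta>0$ and an exactly null controllable single-input system $\Sigma$ with rational coefficients, of some dimension $n$, such that $d_c(\Sigma^{(q)})=d_s(\Sigma^{(q)})$ for all $q$ and
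\begin{enumerate}[(i)]
\item if the machine halts, then $d_c^\infty(\Sigma)<\theta/f(n)$;
\item if it does not halt, then $d_c^\infty(\Sigma)\ge\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Take the game of Lemma \ref{lem:mip}. By adding indices $x$ that occur in no forbidden pair, we may assume that $g$ is a perfect square. Let $\cW_L$ be the set of words over $\Lambda$ of length at most $L$, and fix a letter $i_0$. For integers $L\ge2$ and $\kappa\ge1$, chosen below, define rational weights
$$
c_\emptyset=1,\qquad c_\omega=(\kappa L)^{-1}g^{-|\omega|/2}\quad(\omega\ne\emptyset).
$$
The network has the nodes $\mathsf i,0,1,2,3,4$, with
$$
\cH_0=\R,\qquad\cH_1=\cH_4=\R^{\cW_L},\qquad\cH_2=\R^{\cW_{L-1}},\qquad\cH_3=\R^{\cW_{L-1}\setminus\{\emptyset\}}.
$$
Write $e_\omega$ for the coordinate vectors, and put $[v]_\omega=v_\omega/c_\omega$. The ordinary arrows are as follows.
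\begin{itemize}
\item For each $i\in\Lambda\cup\{\emptyset\}$, an arrow $1\to2$ with matrix $D_i$ given by $[D_iv]_\omega=[v]_{\omega i}$.
\item For each relation $p=\sum_\omega p_\omega t_\omega$, an arrow $1\to2$ given by $D_pv=\bigl(\sum_\omega p_\omega[v]_\omega\bigr)e_{i_0}$.
\item An arrow $3\to0$ for each coordinate functional of $\cH_3$.
\item An arrow $0\to2$ for each coordinate vector of $\cH_2$, and an arrow $0\to4$ for each coordinate vector of $\cH_4$.
\end{itemize}
There are three weak arrows. They are $\mathsf i\to1$ with matrix $e_\emptyset$, $4\to1$ with matrix $I$, and $2\to3$ with the matrix $\Pi$ that deletes the coordinate $\emptyset$. No ordinary arrow leaves $\mathsf i$, $2$ or $4$, and none enters $1$ or $3$, as required.

Let $\Sigma$ be the system of this network. Its dimension $n=n(L)$ does not depend on $\kappa$ or $\eta$. For the fixed game, $L\le n(L)\le e^{O(L)}$, so $f(n(L))=e^{o(L)}$. By search, we can therefore find a positive multiple $L$ of $16g\nu$ such that
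\begin{equation}\label{eq:L}
2^{L/(16g\nu)}\ge\kappa^2L^2,\qquad\text{where }\kappa=10f(n(L)).
\end{equation}
This fixes the network.

From now on, implied constants are computable from the game, $L$ and $\kappa$, and they do not depend on $q$ or $\eta$. The proof of (ii) requires finitely many terms $O(\eta)$ to lie below computable positive thresholds. Neither the constants nor the thresholds depend on whether the machine halts. The algorithm picks a rational $\eta\in(0,1]$ meeting all these requirements and sets $\theta=\eta/4$. The equality of the radii is \eqref{eq:equal}.

\emph{Exact null controllability.} Let $V$ contain $\im B$ and be invariant under $A$ and $C$. Then $V$ splits along the eigenspaces of $A$, so it is preserved by each arrow. It contains $e_\emptyset\in\cH_1$. For $p=\sum_at_{1,a}-1$, it therefore contains $D_pe_\emptyset=-e_{i_0}\in\cH_2$, and then $e_{i_0}\in\cH_3$. Hence it contains $\cH_0$, then $\cH_2$ and $\cH_4$, then $\cH_3$ and $\cH_1$, and finally all $\cH_\alpha$. Lemma \ref{lem:zuo} applies.

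\emph{Proof of (i).} Take the strategy of Lemma \ref{lem:mip}(a). After identifying $\mathbb C$ with $\R^2$, its projections $R_i$ are real, of some order $q$, and satisfy all the relations. Put $V_{\mathsf i}=\R^q$, $V_0=V_3=V_4=0$, and
$$
V_1=\Bigl\{\sum_{\omega\in\cW_L}c_\omega e_\omega\otimes R_\omega\xi:\ \xi\in\R^q\Bigr\}.
$$
Define $V_2$ in the same way with $\cW_{L-1}$. Each $D_i$ maps $V_1$ into $V_2$, by replacing $\xi$ with $R_i\xi$, and each $D_p$ annihilates $V_1$. So all ordinary arrows have zero leakage. Since $\Phi_R(I)=I$,
$$
\sum_{\emptyset\ne\omega\in\cW_L}c_\omega^2|R_\omega\xi|^2=\frac{L}{\kappa^2L^2}|\xi|^2\le\kappa^{-2}|\xi|^2.
$$
Thus the weak arrows $\mathsf i\to1$ and $2\to3$ have leakage at most $1/\kappa$, and $4\to1$ has none. Proposition \ref{prop:net}(i) gives $d_c(\Sigma^{(q)})\le2\eta/\kappa<\theta/f(n)$.

\emph{Proof of (ii).} Suppose that $d_c(\Sigma^{(q)})\le\eta/4$ for some $q$. By Proposition \ref{prop:net}(ii), there is an admissible family of order $q$ whose ordinary leakages are $O(\eta)$ and whose weak leakages are at most $1/4+O(\eta)\le1/3$. Put $W=V_0\subset\R^q$. Summing over the arrows at node $0$ gives
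\begin{equation}\label{eq:W}
\|Q_2(I\otimes P_W)\|+\|Q_4(I\otimes P_W)\|+\|(I\otimes Q_W)P_3\|=O(\eta).
\end{equation}
If $W$ were full, then $V_2$ and $V_4$ would be full by \eqref{eq:W}. The weak arrows would then give $\|Q_3\|,\|Q_1\|\le1/3$, and every $V_j$ would be full. Hence $W^\perp\ne0$. We shall build an approximate solution of the relations on $W^\perp$.

The weak arrow $2\to3$ and \eqref{eq:W} give $\|(\Pi\otimes Q_W)P_2\|\le1/3+O(\eta)\le1/2$. If $v\in\cH_2\otimes W^\perp$ has $v_\emptyset=0$, then $v=(\Pi^\top\Pi\otimes Q_W)v$, so $|P_2v|\le|v|/2$. Therefore
\begin{equation}\label{eq:inj}
|v|\le2|Q_2v|\qquad\text{whenever }v\in\cH_2\otimes W^\perp\text{ and }v_\emptyset=0.
\end{equation}

Let $\iota=e_\emptyset\otimes I_q:\R^q\to\cH_1\otimes\R^q$. The weak arrow $\mathsf i\to1$ gives $\iota^\top P_1\iota\ge\frac89I$. Hence $\Gamma_0=P_1\iota(\iota^\top P_1\iota)^{-1}$ takes values in $V_1$, and it satisfies $\iota^\top\Gamma_0=I$ and $\|\Gamma_0\|^2\le9/8$. Define operators $Y(\omega)$ on $W^\perp$ by
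$$
\Gamma:=(I\otimes Q_W)\Gamma_0\big|_{W^\perp}=\sum_{\omega\in\cW_L}c_\omega e_\omega\otimes Y(\omega).
$$
Then $Y(\emptyset)=I$, and
\begin{equation}\label{eq:Y}
\sum_{\omega\ne\emptyset}c_\omega^2\,Y(\omega)^\top Y(\omega)\le\tfrac18I.
\end{equation}
For the matrix $D$ of any arrow $1\to2$, the leakage bound and \eqref{eq:W} give, on $W^\perp$,
\begin{equation}\label{eq:D}
Q_2(D\otimes I)\Gamma=Q_2(D\otimes I)\Gamma_0-Q_2(I\otimes P_W)(D\otimes I)\Gamma_0=O(\eta).
\end{equation}

Put $X_i=Y(i)$ for $i\in\Lambda$. By \eqref{eq:Y}, $\|X_i\|\le K_1:=\kappa L\sqrt g$. For a unit vector $\xi\in W^\perp$, consider
$$
v=(D_i\otimes I)\Gamma\xi-(D_\emptyset\otimes I)\Gamma X_i\xi.
$$
Its coordinates are $c_\omega\bigl(Y(\omega i)-Y(\omega)X_i\bigr)\xi$, and the one with $\omega=\emptyset$ vanishes. By \eqref{eq:inj} and \eqref{eq:D}, $|v|=O(\eta)$. Induction on the length now gives
$$
Y(\omega)=X_\omega+O(\eta),\qquad\omega\in\cW_L.
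$$
Applying \eqref{eq:inj} and \eqref{eq:D} to $v=(D_p\otimes I)\Gamma\xi$ gives $\sum_\omega p_\omega Y(\omega)=O(\eta)$. So $\|p(X)\|=O(\eta)\le\epsilon_0$ for every relation $p$. Lemma \ref{lem:growth} and \eqref{eq:L} yield
$$
\|\Phi_X^L(I)\|\ge\tfrac12\kappa^2L^2.
$$
But the words of length $L$ in \eqref{eq:Y} give $\|\Phi_X^L(I)\|\le\frac18\kappa^2L^2+O(\eta)<\frac12\kappa^2L^2$. This contradiction proves (ii).
\end{proof}

\begin{corollary}\label{cor:unc}
Let $f$ be as in Theorem \ref{thm:unc}, for instance a constant. Let $d$ be $d_c$ or $d_s$. On exactly null controllable single-input systems with rational coefficients and arbitrary dimension $n$, the following hold.
\begin{enumerate}[(i)]
\item No function $\mu$ that is computable to arbitrary precision satisfies $d^\infty/f(n)\le\mu\le d^\infty$. In particular, $d^\infty$ is not computable, and every computable margin falls short of it by more than the factor $f(n)$ on some system.
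\item No computable function $q=q(\Sigma)$ satisfies $d(\Sigma^{(q)})\le f(n)\,d^\infty(\Sigma)$ for all $\Sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i). Apply the theorem with $2f$. If the machine halts, then $\mu(\Sigma)<\theta/(2f(n))$. Otherwise $\mu(\Sigma)\ge\theta/f(n)$. Approximating $\mu(\Sigma)$ would decide the halting problem.

(ii). For the system given by the theorem, the machine would halt if and only if $d_c(\Sigma^{(q)})<\theta$. By Lemma \ref{lem:formula}(i), this is a first-order sentence over the reals, so it is decidable by Tarski's theorem.
\end{proof}

\begin{remark}
Exact controllability of the continuous-time system $dX=(AX+Bu+Cz)\,dt+z\,dW$ is equivalent to the subspace condition of Lemma \ref{lem:zuo}; see \citet{peng} and \citet[Proposition 3.3]{sun}. So all our statements about $d_c$ and $d_c^\infty$ hold for that system too.
\end{remark}

\section{Conclusion}\label{sec:con}

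The Hautus criteria for backward-structured systems have no quantitative form with the properties of Eising's formula. A spectral-norm robustness bound that shares their invariance under copying must sometimes be too small by an exponential factor, and the best such bound cannot be computed within any constant factor. The qualitative tests remain decidable, and $d_c(\Sigma^{(q)})$ is computable for each given $q$. We do not know whether $d_c^\infty$ can be approximated within a factor polynomial in $n$, or whether it is already uncomputable in some fixed dimension.

\end{document}
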